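\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sM}{\mathsf{M}}

\title{How Much Unfairness Can Be Hidden from an Audit?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much unfairness a model can accumulate without being detected when it is updated in response to the data on which it is audited. Suppose the disparity between two groups has total variation at most $V\geq1$ over $n$ rounds, and let $L=\log(1/\alpha)$. The cumulative absolute disparity that can be hidden from the best level-$\alpha$ audit is of order $\sqrt{nL}+(n^5V^2L)^{1/8}+\sqrt{nV}$, capped at $n$. When the middle term dominates we find the exact constant, for fixed $\alpha$ and as $\alpha\to0$. In the latter case the answer is $(1+o(1))(24\,n^5V^2L)^{1/8}$. The optimal audit bets on a saturating counter. It is anytime-valid, and it adapts to unknown $n$ and $V$ at the cost of an iterated logarithm. More generally, we find the minimax rate for detecting an $s$-smooth signal that may depend on past observations. It is $n^{-(4s-1)/(8s)}$ for $s\geq1/2$ and equals the estimation rate for $s\leq1/2$. Feedback thus changes the rate of nonparametric signal detection at every smoothness.
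\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Deployed models are retrained, often on the same stream of decisions that an auditor is watching. The disparity between two groups is then a moving quantity. It can react to the evidence collected so far, and it can favor one group this month and the other group next month. Such disparities cancel in a long-run average, although each of them affects different people. An auditor who has watched $n$ decisions without raising an alarm would like to know how much unfairness may nevertheless have occurred.

Chugg, Cortes-Gomez, Wilder and Ramdas~\cite{chugg} brought testing by betting~\cite{shafer,shekhar} to fairness audits. Their model of distribution shift lets the disparity $\delta_t$ at time $t$ depend on the entire past, and poses the problem
\[
H_0:\ \delta_t=0\text{ for all }t,\qquad H_1:\ |\delta_t|>0\text{ for all large }t .
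\]
Their audit is valid in this generality. Its power guarantee \cite[Proposition 3]{chugg}, however, implicitly requires $\delta_t$ to keep one sign, since the proof needs $|\E\sum_t\delta_t|$ to grow linearly. Some restriction is unavoidable: if the favored group is chosen by a fresh coin flip in every round, the data can have exactly the law of a fair model.

Real systems lie between these extremes, because they change at a limited pace. We therefore ask how large the cumulative unfairness $\sum_{t\leq n}|\delta_t|$ can be made, without detection, when the total variation of the disparity is at most $V$.

Two existing theories suggest answers. Take $V$ of constant order. An auditor who tracks $\delta_t$ with an optimal dynamic regret algorithm~\cite{baby} catches unfairness of order $n^{2/3}$, up to logarithms. Classical signal detection~\cite{ingster} suggests $n^{3/5}$, but it assumes that the signal is fixed before the noise is drawn. We show that the answer is $n^{5/8}$.

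\textbf{Contributions.}
\begin{enumerate}
\item We give an anytime-valid audit, with no tuning parameters, that bounds the cumulative unfairness at all times before its alarm in terms of the realized variation (Theorem~\ref{thm:upper}). A nonasymptotic lower bound (Theorem~\ref{thm:lower}) determines the minimax amount of hidden unfairness up to universal constants, jointly in $n$, $V$ and $\alpha$.
\item We find the exact asymptotic constant in the $n^{5/8}$ regime, with optimal strategies for both the auditor and the owner of the model (Theorem~\ref{thm:sharp}).
\item We determine the minimax detection rate for signals of any smoothness $s>0$ that may depend on the past (Theorem~\ref{thm:smooth}). It is always polynomially slower than for fixed signals. Testing remains easier than estimation exactly when $s>1/2$.
\end{enumerate}

Here is an informal preview. An owner keeps $|\delta_t|=\Delta$ and conceals the sign. He computes what the auditor could infer about that sign from the running sum of the observations. Whenever the sum is about to leave a window of $N$ values, he reverses the sign with just enough probability to make the last observation uninformative. This costs him variation about $n\Delta^2/N$, and it leaks about $n\Delta^4N^2/24$ nats of evidence. Setting these equal to $V$ and $L$ gives $(n\Delta)^8=24n^5V^2L$. The auditor's best reply is to bet in proportion to the running sum, confined to the same window. Most of our work goes into showing that this reply does asymptotically at least as well against \emph{every} owner with the same budget and the same unfairness.

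\textbf{Additional Related Work.}
Manipulation and model updates have been studied for audits based on a finite set of queries~\cite{yan,ajarra,verma}, and betting audits have been extended to many streams~\cite{bharti}. Variation budgets come from online optimization~\cite{zinkevich,besbes}. Minimax detection of fixed smooth signals is due to Ingster (see~\cite{ingster}), with exact constants due to Ermakov~\cite{ermakov}. Bull~\cite{bull} allows the signal to depend on past noise. For semimartingale signals separated in supremum norm, he obtains essentially the same rate as in ordinary regression.

The idea of concealing a signal by compensating for the observer's posterior goes back at least to Kyle~\cite{kyle}; see also~\cite{prokaj}, and~\cite{bai} for stealth measured by relative entropy. The closest use in auditing is by Wu~\cite{wu}, who hides a switching best predictor so that the observed law is exactly a null law, and obtains detection delays in terms of the number of switches. Exact concealment of this kind accounts for our term $\sqrt{nV}$ and for the case $s\leq1/2$. The other regimes that we find arise because partial concealment is much cheaper. Among our tools, saturating counters appear in finite-memory testing~\cite{hellman}, reflection at two barriers is the classical solution of control problems with a variation cost~\cite{karatzas}, and the combination of a Poisson equation with summation by parts is standard in stochastic approximation~\cite{bmp}.

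\section{Preliminaries}\label{sec:prelims}

\textbf{Fairness.}
We use the setting of~\cite{chugg}. In round $t$ the auditor receives predictions $\hY_t^0,\hY_t^1\in[0,1]$, one for each group. Depending on how the groups are defined, equality of their means expresses statistical parity, equality of opportunity, or predictive equality. Let $\cF_t$ contain the history through round $t$, including any private information held by the owner of the model. Put
\[
g_t=\hY_t^0-\hY_t^1,\qquad \delta_t=\E[g_t\mid\cF_{t-1}].
\]
An \emph{owner} is any law $P$ for this process. The term covers retraining and population drift as well as deliberate evasion. The \emph{cumulative unfairness} and the \emph{variation} are
\[
U_n=\sum_{t\leq n}|\delta_t|,\qquad V_n=\sum_{t<n}|\delta_{t+1}-\delta_t|+|\delta_n| .
\]
The last term, which is at most $1$, is the move needed to return to a fair model.

\textbf{Problem Formulation.}
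An audit is a stopping time $\tau$ based on the predictions and on the auditor's own coins. It has level $\alpha$ if $P(\tau<\infty)\leq\alpha$ whenever $\delta_t\equiv0$.

\begin{definition}
For a set of paths $\mathcal C\subseteq[-1,1]^n$, the \emph{hidden unfairness} $U^*(\mathcal C;\alpha,\beta)$ is the infimum of all $u\geq0$ for which some level-$\alpha$ audit satisfies
\[
\sup_P\,P\big(\tau>n,\ (\delta_t)_{t\leq n}\in\mathcal C,\ U_n>u\big)\leq\beta .
\]
For $\mathcal C=\{V_n\leq V\}$ we write $U^*(n,V;\alpha,\beta)$.
\end{definition}

Our audits first round $g_t$ to a sign $G_t\in\{-1,1\}$, equal to $1$ with probability $(1+g_t)/2$. We include $G_t$ in $\cF_t$. Then $\E[G_t\mid\cF_{t-1}]=\delta_t$, and under the null the $G_t$ are independent fair signs. Our lower bounds use $\hY_t^0=1-\hY_t^1=(1+G_t)/2$, so that the signs are all there is to see.

If the two streams are required to be conditionally independent, the lower bounds can take $\hY_t^1\equiv1/2$ instead. This halves the disparity and changes no rates. All results, constants included, also hold if each round reveals a single prediction $\hY_t$ from a group $A_t\in\{0,1\}$ chosen by a fair coin. In that case use $g_t=(1-2A_t)(2\hY_t-1)$.

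\textbf{Martingale tools.}
Write $\eps_t=G_t-\delta_t$. Ville's inequality~\cite{ville} says that a nonnegative supermartingale started at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$. Together with Hoeffding's lemma it gives the following. For bounded predictable $(a_t)$ and constants $\gamma,\xi>0$, with probability at least $1-e^{-\xi}$,
\begin{equation}\label{eq:conc}
\sum_{t\leq n}a_t\eps_t\leq\frac\gamma2\sum_{t\leq n}a_t^2+\frac\xi\gamma\qquad\text{for all }n .
\end{equation}
Next, let $\Xi_n$ be the terminal values of a sequence of centered martingales with increments bounded by $o(1)$ and predictable variations $\langle\Xi_n\rangle$. If $\langle\Xi_n\rangle\to1$ in probability, then $\Xi_n$ is asymptotically standard normal \cite[Corollary 3.1]{hall}. Without that hypothesis, for any positive $e_n\to0$,
\begin{equation}\label{eq:clt}
\limsup_n P\big(\Xi_n\leq y,\ |\langle\Xi_n\rangle-1|\leq e_n\big)\leq\Phi(y),
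\end{equation}
where $\Phi$ is the normal distribution function. To see this, stop the martingale just before its predictable variation exceeds $1+e_n$, and append small independent increments if it ends below $1-e_n$. The result obeys the central limit theorem and equals $\Xi_n$ on the event in question. We write $z_\alpha=\Phi^{-1}(1-\alpha)$.

\section{Methods}

We describe the audit, then the owner who shows that it cannot be improved, then the exact value of the game between them. Section~\ref{sec:smooth} replaces the variation budget by a smoothness constraint. Let
\[
\Gamma(n,V,L)=\max\Big\{\sqrt{nL},\ (n^5V^2L)^{1/8},\ \sqrt{nV}\Big\}.
\]

\subsection{Betting on a saturating counter}

For an integer $K\geq0$, define the predictable \emph{counter}
\begin{equation}\label{eq:counter}
x_1=0,\qquad x_{t+1}=\max\{-K,\min\{K,x_t+G_t\}\}.
\end{equation}
It \emph{overflows} in round $t$ if $|x_t+G_t|>K$. For $K\geq1$ and $0<\eta\leq1/(2K)$, the bets $\eta x_t$ produce the wealth
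\[
\cK_n^{K,\eta}=\prod_{t\leq n}(1+\eta x_tG_t).
\]
To avoid choosing parameters, we divide the initial capital among triples of integers $q\geq1$ and $i,j\geq0$, with
\begin{equation}\label{eq:grid}
K=\lfloor2^{i/q}\rfloor,\qquad\eta=\frac{2^{-j/q}}{2K},\qquad\text{and weight}\quad\pi=\frac{2^{-q}}{(i+1)(i+2)(j+1)(j+2)} .
\end{equation}
The weights sum to one.

\begin{algorithm}[h]
\caption{Auditing with saturating counters}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} level $\alpha$
\For{$t=1,2,\dots$}
\State Observe $g_t$ and round it to $G_t$
\State Update the wealth and then the counter of each component in \eqref{eq:grid}
\State Stop and \textbf{reject} if $\sum_{q,i,j}\pi\,\cK_t^{K,\eta}\geq1/\alpha$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that the following holds for $\alpha,\beta\in(0,1/2]$. Algorithm~\ref{alg} has level $\alpha$. For every owner, with probability at least $1-\beta$,
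\[
U_n\leq C\,\Gamma\Big(n,V_n,\log\frac{\log(3n)}{\alpha\beta}\Big)\qquad\text{for all }n<\tau .
\]
If $n$ and $V$ are given in advance, a single pair $(K,\eta)$ shows that $U^*(n,V;\alpha,\beta)\leq C\,\Gamma(n,V,\log\frac1{\alpha\beta})$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Any partial sum of the mixture also gives a valid audit, and at time $n$ the proof uses only $O(\log^2n)$ components.

In particular, the audit rejects almost surely on the event that $\limsup_nU_n/\Gamma(n,V_n,\log\log n)=\infty$. If $|\delta_t|\geq\Delta$ and the variation stays below $V$, then with probability $1-\beta$ it stops within order
\[
\frac L{\Delta^2}+\Big(\frac{V^2L}{\Delta^8}\Big)^{1/3}+\frac V{\Delta^2}
\]
rounds, where $L$ is $\log(1/(\alpha\beta))$ plus an iterated logarithm.

The optimal bets do not estimate the disparity. For constant $V$ and $\alpha$, the critical disparity has size $n^{-3/8}$, while the bets have size $n^{-1/2}$. The counter forgets its past after about $\sqrt n$ rounds, long before it could learn the sign of $\delta_t$. It profits from a weak correlation with that sign, which the owner can remove only by spending variation.

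\subsection{The evasive owner}\label{sec:owner}

Fix $\Delta=\tanh\theta\in(0,1)$ and an integer $K\geq0$. The \emph{evasive owner} draws a private fair sign $\zeta_1$, plays $\delta_t=\Delta\zeta_t$, and runs the counter \eqref{eq:counter}. If the counter overflows in round $t$ and $\zeta_t=G_t$, he sets $\zeta_{t+1}=-\zeta_t$ with probability
\[
p=\frac{\tanh((K+1)\theta)-\tanh(K\theta)}{1+\tanh((K+1)\theta)} .
\]
In all other cases he keeps his sign. We will see that $\E[G_t\mid G_1,\dots,G_{t-1}]=\Delta\tanh(\theta x_t)$. When $K\Delta$ is small this is close to $\Delta^2x_t$, so the likelihood ratio test against this owner is essentially a counter bet.

\begin{theorem}\label{thm:lower}
Let $n\geq1$, $V\geq1$, $\alpha\leq1/10$ and $L=\log(1/\alpha)$. For every level-$\alpha$ audit there is an owner with $|\delta_t|$ constant such that, surely,
\[
V_n\leq V\quad\text{and}\quad U_n=\tfrac1{16}\min\{n,\Gamma(n,V,L)\},
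\]
and yet $P(\tau>n)>1/2$. Hence $U^*(n,V;\alpha,1/2)\asymp\min\{n,\Gamma(n,V,L)\}$, with universal constants.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Against any given audit, some fixed outcome of the owner's coins does at least as well as the average. All our lower bounds therefore hold even if $\delta_t$ must be a deterministic function of past predictions, as it is under the canonical filtration used in~\cite{chugg}.

\subsection{The exact constant}

The two strategies above form an asymptotic saddle point in the range where the middle term of $\Gamma$ dominates.

\begin{theorem}\label{thm:sharp}
Let $n\to\infty$ with $\beta\in(0,1)$ fixed. Suppose that either $\alpha\in(0,1-\beta)$ is fixed or $\alpha\to0$. Put $z=z_\alpha+z_\beta$, and suppose that $V=V(n)$ satisfies $z^3/\sqrt n\ll V\ll z\sqrt n$. Then
\[
U^*(n,V;\alpha,\beta)=(1+o(1))\big(12\,z^2n^5V^2\big)^{1/8}.
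\]
If $\alpha\to0$, this equals $(1+o(1))(24\,n^5V^2\log(1/\alpha))^{1/8}$. If moreover $\log(1/\alpha)\gg\log\log n$, it is attained by Algorithm~\ref{alg}, which knows neither $n$ nor $V$.
\end{theorem}

Here $a\ll b$ means $a/b\to0$. The proof is in Appendix~\ref{app:sharp}. For fixed $\alpha$ the optimal audit rejects when $\sum_{t\leq n}x_tG_t$ is large. By identity \eqref{eq:sq} below, this asymptotically amounts to rejecting when the counter overflows too often.

\subsection{Drift of arbitrary smoothness}\label{sec:smooth}

Fix $s,R>0$ and put $r=\lfloor s\rfloor+1$. Let $(\nabla_h\delta)_t=\delta_t-\delta_{t-h}$, and consider the discrete Besov ball of type $B^s_{2,\infty}$,
\[
\mathcal B_n(s,R)=\Big\{\delta\in[-1,1]^n:\ \frac1n\sum_{rh<t\leq n}(\nabla_h^r\delta)_t^2\leq R^2\Big(\frac hn\Big)^{2s}\text{ for all integers }h\geq1\Big\}.
\]

\begin{theorem}\label{thm:smooth}
Fix $s,R>0$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. As $n\to\infty$,
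\[
\frac1n\,U^*(\mathcal B_n(s,R);\alpha,\beta)\asymp n^{-\kappa(s)},\qquad
\kappa(s)=\begin{cases}\dfrac{s}{2s+1},&s\leq1/2,\\[2mm]\dfrac{4s-1}{8s},&s\geq1/2.\end{cases}
\]
The same rate holds if $U_n/n$ is replaced by $(n^{-1}\sum_{t\leq n}\delta_t^2)^{1/2}$.
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. Against fixed signals, the same statistic with a different bandwidth attains Ingster's exponent $2s/(4s+1)$ for $s\geq1/4$, and the exponent $s$ for $s<1/4$. Both are strictly larger than $\kappa(s)$. The exponent $s/(2s+1)$ is that of estimating a fixed signal, so for $s\leq1/2$ feedback removes the entire advantage of testing over estimation. At $s=1$ we recover $U^*\asymp n^{5/8}$.

\section{Summary}

We have characterized what the silence of an audit implies about a model that reacts to its own data. Under a variation budget, the unfairness that can remain hidden is known up to universal constants, and exactly in the intermediate regime. A saturating counter is optimal for both players in that regime. Under a smoothness constraint, the detection rate differs from the classical one at every smoothness. The proofs use only that $g_t$ is bounded, so the results apply to testing whether any bounded sequence is a martingale difference sequence.

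\textbf{Limitations and societal impact.}
The audit does not need to know the variation, but turning its silence into a numerical bound on $U_n$ does require a bound on $V_n$, for example from records of model updates. Theorem~\ref{thm:lower} shows that this is unavoidable. Our results are worst case over the variance of the predictions and concern the null of exact fairness. We do not show that the iterated logarithm in Theorem~\ref{thm:upper} is necessary, the test in Theorem~\ref{thm:smooth} uses knowledge of $s$, and we have not evaluated the audit empirically. The evasive owner could in principle be imitated. His strategy requires knowing which predictions were audited, which is a reason to keep the audit sample confidential.

\appendix
\section{The drift of the counter}\label{app:counter}

Sums run over $t\leq n$ unless indicated otherwise. Let $I_t$ be the indicator of an overflow in round $t$, and put
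\begin{gather*}
N=2K+1,\qquad M=K(K+1),\qquad w_t=M-x_t^2,\qquad v_t=\tfrac13x_t(2w_t-1),\\
S_n=\sum x_tG_t,\qquad D_n=\sum x_t\delta_t,\qquad Q_n=\sum x_t^2,\qquad A_n=\sum w_t\delta_t^2 .
\end{gather*}
Note that $K\leq w_t\leq M\leq N^2/4$ and $|v_t|\leq\frac23Kw_t$.

\begin{lemma}\label{lem:id}
Let $h(x)=Mx-(x^3-x)/3$ and $f(x)=x^2(2M+1-x^2)/6$. On $\{-K,\dots,K\}$ we have $|h|\leq MN/3$ and $0\leq f\leq M^2/6$. For every sequence of signs,
\begin{align}
h(x_{t+1})-h(x_t)&=-x_t+w_tG_t,\label{eq:h}\\
f(x_{t+1})-f(x_t)&=w_t-\tfrac23M+v_tG_t,\label{eq:f}\\
x_{t+1}^2-x_t^2&=2x_tG_t+1-NI_t.\label{eq:sq}
\end{align}
\end{lemma}

\begin{proof}
For $G=\pm1$ and $w=M-x^2$, expansion gives
\[
h(x+G)-h(x)=G(w-xG),\qquad f(x+G)-f(x)=\tfrac13(2xG+1)(w-xG).
\]
These are the right sides of \eqref{eq:h} and \eqref{eq:f}, which proves both identities when there is no overflow. At an overflow $xG=K=w$, so both expressions vanish, as required since $x_{t+1}=x_t$. Identity \eqref{eq:sq} is checked in the same two cases. Finally, $h$ is odd, $f$ is even, both increase on $\{0,\dots,K\}$, and $h(K)=MN/3$, $f(K)=M^2/6$.
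\end{proof}

If $F(0)=0$, summation by parts gives, for any sequence $(a_t)$,
\begin{equation}\label{eq:parts}
\Big|\sum a_t\big(F(x_{t+1})-F(x_t)\big)\Big|\leq\max|F|\,\Big(|a_n|+\sum_{t<n}|a_{t+1}-a_t|\Big),
\end{equation}
where the maximum is over $\{-K,\dots,K\}$. This holds path by path, so feedback does not affect it.

The next lemma is the main step. It says that unfairness forces the counter to correlate with the disparity, and it gives the exact rate at which variation can cancel that correlation.

\begin{lemma}\label{lem:drift}
Let $K\geq1$, $\rho\in(0,1/4]$, $\xi>0$ and $b=\rho/N$. Let $\psi(y)=y^2$ for $|y|\leq b$ and $\psi(y)=2b|y|-b^2$ otherwise, and put $\Psi_n=\sum\psi(\delta_t)$. For every owner, with probability at least $1-2e^{-\xi}$, for all $n$,
\begin{align}
D_n&\geq(1-\rho)A_n-\frac{MN}3V_n-\frac{M\xi}{2\rho},\label{eq:d1}\\
D_n&\geq\frac M3\Big(2(1-2\rho)\Psi_n-(1+\rho)NV_n-\frac{3\xi}\rho\Big).\label{eq:d2}
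\end{align}
\end{lemma}

\begin{proof}
Multiply \eqref{eq:h} by $\delta_t$, sum, and use \eqref{eq:parts}. This gives
\[
D_n\geq A_n+\sum w_t\delta_t\eps_t-MNV_n/3 .
\]
Apply \eqref{eq:conc} with $a_t=-w_t\delta_t$ and $\gamma=2\rho/M$. Since $\sum a_t^2\leq MA_n$, we obtain \eqref{eq:d1}.

The function $\psi$ is $2b$-Lipschitz and satisfies $\psi(y)\leq\min\{y^2,2b|y|\}$. Multiply \eqref{eq:f} by $\psi(\delta_t)$, sum, and use \eqref{eq:parts} again. With $a_t=v_t\psi(\delta_t)$,
\[
\tfrac23M\Psi_n\leq A_n+\sum a_t\delta_t+\sum a_t\eps_t+\tfrac13bM^2V_n .
\]
Here $|a_t|\leq\frac23\rho w_t|\delta_t|$, so $\sum a_t\delta_t\leq\frac23\rho A_n$ and $\sum a_t^2\leq\frac49\rho^2MA_n$. By \eqref{eq:conc} with $\gamma=1/(\rho M)$, we have $\sum a_t\eps_t\leq\frac29\rho A_n+\rho M\xi$. Therefore
\[
(1+\rho)A_n\geq\tfrac23M\Psi_n-\tfrac1{12}\rho MNV_n-\rho M\xi .
\]
Substituting into \eqref{eq:d1} gives \eqref{eq:d2}, because $1-2\rho\leq\frac{1-\rho}{1+\rho}\leq1$ and $\rho+\frac1{2\rho}\leq\frac1\rho$.
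\end{proof}

\section{Omitted proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Level.} Under the null each $\cK^{K,\eta}$ is a nonnegative martingale started at $1$, and so is the mixture. Ville's inequality applies.

\paragraph{One component.} For a component of weight $\pi$, put $\xi=\log\frac3{\beta\pi}$ and $\ell=\log\frac3{\alpha\beta\pi^2}$. Apply Lemma~\ref{lem:drift} with $\rho=1/4$, and \eqref{eq:conc} with $a_t=-\eta x_t$ and $\gamma=1$. By a union bound, with probability at least $1-\beta$ the conclusions hold for all components and all $n$. We work on this event.

Since $\log(1+y)\geq y-y^2$ for $|y|\leq1/2$, and $Q_n\leq nM$,
\[
\log\cK_n^{K,\eta}\geq\eta S_n-\eta^2Q_n\geq\eta D_n-\tfrac32\eta^2nM-\xi .
\]
For $n<\tau$ the left side is below $\log(1/(\alpha\pi))$. Thus $D_n\leq\frac32\eta nM+\ell/\eta$, and \eqref{eq:d2} gives
\begin{equation}\label{eq:psi}
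\Psi_n\leq\tfrac54NV_n+12\ell+\tfrac92\eta n+\frac{3\ell}{\eta M}.
\end{equation}
Use Cauchy--Schwarz on the rounds with $|\delta_t|\leq b$, and $\psi(y)\geq b|y|$ on the others. This gives
\begin{equation}\label{eq:upsi}
U_n\leq\sqrt{n\Psi_n}+4N\Psi_n .
\end{equation}

\paragraph{Choice of component.} Fix $n<\tau$ and let $L=\log(\log(3n)/(\alpha\beta))\geq1$. If $L>n$, the claim follows from $U_n\leq n$. Otherwise take $q=1$. Let $2^{-j}$ be the largest power of two not exceeding $\sqrt{L/n}$, and let $K=2^i$ be the largest power of two not exceeding
\[
\max\Big\{1,\ \min\big\{\sqrt{n/L},\ (nL)^{1/4}V_n^{-1/2}\big\}\Big\}.
\]
Then $i,j\leq1+\log_2n$, so $\ell\lesssim L\leq\sqrt{nL}/K$. Hence \eqref{eq:psi} becomes $\Psi_n\lesssim KV_n+\sqrt{nL}/K$.

If $V_n\geq\sqrt{nL}$, then $K=1$ and $\Psi_n\lesssim V_n$. As $V_n\leq2n$, \eqref{eq:upsi} gives $U_n\lesssim\sqrt{nV_n}$. If $V_n<\sqrt{nL}$, then $K^2V_n\leq\sqrt{nL}$, so
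\[
\Psi_n\lesssim\sqrt{nL}/K\lesssim L+(nL)^{1/4}V_n^{1/2},\qquad N\Psi_n\lesssim\sqrt{nL}.
\]
Now \eqref{eq:upsi} gives $U_n\lesssim\sqrt{nL}+(n^5V_n^2L)^{1/8}$.

If $n$ and $V$ are known, choose the component in the same way, with $L=\log(1/(\alpha\beta))$ and with $\min\{V,2n\}$ in place of $V_n$. Give it weight $\pi=1$. The same argument proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $G_{<t}=(G_1,\dots,G_{t-1})$. Let $\KL$ be the relative entropy of the law of $(G_1,\dots,G_n)$ with respect to independent fair signs. A sign of mean $y$ has relative entropy at most $y^2$ with respect to a fair sign, so the chain rule gives
\begin{equation}\label{eq:chain}
\KL\leq\sum\E\big[\E[G_t\mid G_{<t}]^2\big].
\end{equation}

\begin{lemma}\label{lem:owner}
For the evasive owner, $\E[G_t\mid G_{<t}]=\Delta\tanh(\theta x_t)$. If $Z$ is the number of reversals following rounds $1,\dots,n$, then
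\[
\KL\leq n\Delta^2\min\{1,\Delta^2K^2\},\qquad V_n\leq\Delta+2\Delta Z,\qquad\E Z\leq\frac{n\Delta}{2N}(1+2\Delta^2K^2).
\]
\end{lemma}

\begin{proof}
We show by induction that $\E[\zeta_t\mid G_{<t}]=\tanh(\theta x_t)$. This holds at $t=1$. Observing $G_t$ multiplies the odds of $\zeta_t=1$ by $e^{2\theta G_t}$, so the posterior mean of $\zeta_t$ becomes $\tanh(\theta(x_t+G_t))$. Without an overflow, this is the claim for $t+1$. After an upward overflow, the posterior probability of $\zeta_{t+1}=1$ is
\[
(1-p)\,\frac{1+\tanh((K+1)\theta)}2=\frac{1+\tanh(K\theta)}2,
\]
as required. Downward overflows are symmetric.

Since $\tanh$ is subadditive on $[0,\infty)$, we have $|\tanh(\theta x_t)|\leq\min\{1,\Delta K\}$. The bound on $\KL$ follows from \eqref{eq:chain}, and the bound on $V_n$ is immediate. Given the observations through an overflow, a reversal has probability $\frac12(\tanh((K+1)\theta)-\tanh(K\theta))\leq\Delta/2$. Finally, summing \eqref{eq:sq} gives $N\sum I_t\leq n+2S_n$, and $\E S_n\leq n\Delta^2K^2$.
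\end{proof}

Put $\Delta_0=\min\{1,\Gamma(n,V,L)/n\}$ and $\Delta=\Delta_0/16$. We choose $K$ according to which term attains the maximum in $\Gamma$.

\emph{First term.} Take $K=n$. There are no overflows by time $n$, so $V_n=\Delta$. Also $\KL\leq n\Delta^2\leq L/256$.

\emph{Third term.} Take $K=0$. Then $\KL=0$ and $\E V_n\leq\Delta+n\Delta^2\leq1/16+V/256$.

\emph{Middle term.} Here $\Gamma=(\sqrt{nL})^{1/4}(\sqrt{nV})^{1/2}n^{1/4}\leq\Gamma^{3/4}n^{1/4}$. Hence $\Gamma\leq n$ and $\Delta_0^8=V^2L/n^3$. Put $K_0=n\Delta_0^2/V$, so that $n\Delta_0^4K_0^2=L$ and $\Delta_0^2K_0^2=nL/\Gamma^2\leq1$. Take $K=\lfloor K_0\rfloor$. Then $N\geq K_0$, and Lemma~\ref{lem:owner} gives $\KL\leq L/16^4$ and $\E V_n\leq1/16+3V/256$.

In each case $\KL\leq L/256$ and $\E V_n\leq V/8$. Under fair signs the audit rejects with probability at most $e^{-L}$. The data processing inequality therefore gives $P(\tau\leq n)L\leq\KL+\log2$. Since $L\geq\log10$, we get $P(\tau\leq n)\leq0.31$.

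Now modify the owner so that he stops reversing when a reversal would make the variation exceed $V$. By Markov's inequality, this changes the first $n$ rounds with probability at most $1/8$. The modified owner has $V_n\leq V$ and $U_n=n\Delta$ surely, and $P(\tau\leq n)<1/2$. The last claim follows by combining this with Theorem~\ref{thm:upper} and $U_n\leq n$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

For a constant $a>0$, define $\Delta$ and $N_0$ by
\[
(n\Delta)^8=12a^2z^2n^5V^2,\qquad N_0=n\Delta^2/V .
\]
It suffices to show that eventually $U^*\leq n\Delta$ if $a>1$, and $U^*\geq n\Delta$ if $a<1$. Direct computation gives
\[
nN_0^2\Delta^4=12a^2z^2,\qquad N_0^4=\frac{12a^2z^2n}{V^2},\qquad(N_0\Delta)^8=\frac{12^3a^6z^6}{nV^2}.
\]
Since $z$ is bounded away from zero, the assumption on $V$ implies
\begin{equation}\label{eq:regime}
N_0\to\infty,\qquad N_0\Delta\to0,\qquad n\Delta^2\to\infty,\qquad N_0^2/n\to0,\qquad\Delta/V\to0 .
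\end{equation}
We will use counters with $N\asymp N_0$. Put $\sigma^2=nM/3\sim nN^2/12$. Summing \eqref{eq:f} gives
\begin{equation}\label{eq:Q}
Q_n=\sigma^2+\sum v_tG_t-f(x_{n+1}).
\end{equation}
The last term is at most $M^2/6=o(\sigma^2)$. If each $G_t$ is centered at its conditional mean, given either $\cF_{t-1}$ or $G_{<t}$, the middle sum has standard deviation at most $KM\sqrt n=o(\sigma^2)$.

\paragraph{Upper bound: estimates valid for all owners.}
Let $a>1$ and $N\sim N_0$. Then $\sigma\Delta^2\sim az$ and $NV\sim n\Delta^2$. By \eqref{eq:regime} we can choose $\rho\to0$ and $\xi\to\infty$ so slowly that $N\Delta\leq\rho$ and $\xi/\rho=o(n\Delta^2)$. In this part, all $o(1)$ terms are bounded by deterministic sequences that do not depend on the owner.

Let $E$ be the event that $V_n\leq V$, that $U_n\geq n\Delta$, that the conclusions of Lemma~\ref{lem:drift} hold, and that $|\sum v_t\eps_t|\leq o(1)\sigma^2$. For a suitable $o(1)$, the last two requirements fail with probability $o(1)$. It therefore suffices to find an audit with $\limsup P(E,\tau>n)<\beta$ along every sequence of owners.

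On $E$, Jensen's inequality and $\Delta\leq b$ give $\Psi_n\geq n\psi(\Delta)=n\Delta^2$. Put $d=D_n/(\sigma^2\Delta^2)$. Then \eqref{eq:d2} and \eqref{eq:d1} give, for large $n$,
\begin{equation}\label{eq:dlow}
d\geq1-o(1),\qquad A_n\leq3d\sigma^2\Delta^2 .
\end{equation}
By Cauchy--Schwarz, $|\sum v_t\delta_t|\leq K\sqrt{nMA_n}\leq3K\Delta\sqrt d\,\sigma^2$. Since $w_t\geq K$, we also have $\sum x_t^2\delta_t^2\leq KA_n$. With \eqref{eq:Q} and $K\Delta\to0$, we conclude that on $E$,
\begin{equation}\label{eq:var}
|Q_n-\sigma^2|\leq o(1)\,d\sigma^2,\qquad\sum x_t^2\delta_t^2\leq o(1)\,d\sigma^2 .
\end{equation}
Finally put $\Xi=\sigma^{-1}\sum x_t\eps_t$. Then $S_n=D_n+\sigma\Xi$ and $\E\Xi^2\leq3$.

\paragraph{Upper bound when $\alpha\to0$.}
Here $z^2\sim2L\to\infty$, where $L=\log(1/\alpha)$. Take any $\eta\sim\Delta^2$, so that $\eta K\to0$ and $\eta\sigma\sim az$. On $E\cap\{|\Xi|\leq\sqrt z\}$, Taylor expansion with \eqref{eq:dlow} and \eqref{eq:var} gives
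\[
\log\cK_n^{K,\eta}\geq\eta S_n-\big(\tfrac12+o(1)\big)\eta^2Q_n\geq a^2z^2\big((1-o(1))d-\tfrac12\big)\geq(1-o(1))a^2L .
\]
Since $P(|\Xi|>\sqrt z)\to0$, the audit that stops when this wealth reaches $1/\alpha$ has $P(E,\tau>n)\to0$.

For Algorithm~\ref{alg}, take $q\to\infty$ with $q=o(L)$. The grid \eqref{eq:grid} contains a component with this $q$, with $N\sim N_0$ and $\eta\sim\Delta^2$, and with $i,j=O(q\log n)$. Its weight satisfies $\log(1/\pi)=O(q+\log\log n)$. If $L\gg\log\log n$ this is $o(L)$, and the same conclusion holds.

\paragraph{Upper bound when $\alpha$ is fixed.}
Reject at time $n$ if $S_n>c_n$, where $c_n$ is the $(1-\alpha)$-quantile of $S_n$ under fair signs. This audit has level $\alpha$. Under the null, \eqref{eq:Q} gives $Q_n/\sigma^2\to1$ in probability. Since $K/\sigma\to0$, the central limit theorem gives $c_n/\sigma\to z_\alpha$.

Under any owner, $S_n/\sigma=\Xi+(1+o(1))azd$. On $E\cap\{S_n\leq c_n\}$ we therefore have
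\[
\Xi\leq z_\alpha-az+o(1),\qquad d=O(1+|\Xi|).
\]
Discard the event that $|\Xi|$ exceeds a sequence tending to infinity sufficiently slowly. It has probability $o(1)$. On what remains, \eqref{eq:var} shows that the predictable variation $\sigma^{-2}\sum x_t^2(1-\delta_t^2)$ of $\Xi$ is $1+o(1)$. By \eqref{eq:clt},
\[
\limsup P(E,\tau>n)\leq\Phi(z_\alpha-az)<\Phi(-z_\beta)=\beta .
\]

\paragraph{Lower bound: the budget is respected.}
Let $a<a'<1$. Use the evasive owner with disparity $\Delta$ and $N\sim(a'/a)N_0$. Then $U_n=n\Delta$. Let $J$ count the rounds $t\leq n$ with $I_t=1$ and $\zeta_t=G_t$, so that
\[
2J=\sum I_t+\sum\zeta_tI_tG_t .
\]
By \eqref{eq:sq} and Lemma~\ref{lem:owner},
\[
N\sum I_t\leq n+2S_n\leq n+2n\Delta^2K^2+O_P(K\sqrt n)=(1+o_P(1))n .
\]
Next, $I_tG_t=G_t-(x_{t+1}-x_t)$. Using \eqref{eq:parts} with $F(x)=x$, then the bound on $\E Z$, and then \eqref{eq:regime},
\[
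\Big|\sum\zeta_tI_tG_t\Big|\leq n\Delta+O_P(\sqrt n)+K(1+2Z)=o_P(n/N).
\]
Hence $J\leq(1+o_P(1))n/(2N)$. We may realize $Z$ as the number of successes among the first $J$ of a sequence of independent coins of bias $p\leq\Delta$. Since $n\Delta/N\to\infty$, the law of large numbers gives $Z\leq(1+o_P(1))n\Delta/(2N)$. Thus
\[
V_n\leq\Delta+(1+o_P(1))\,n\Delta^2/N=(a/a'+o_P(1))V,
\]
and $P(V_n\leq V)\to1$.

\paragraph{Lower bound: no audit succeeds.}
Put $u=a'z\sim\sigma\Delta^2$ and $y_t=\Delta\tanh(\theta x_t)$. Uniformly in $t$, $y_t=(1+o(1))\Delta^2x_t$. Since $|\sum v_ty_t|\leq nMK^2\Delta^2=o(\sigma^2)$, \eqref{eq:Q} gives $\sum y_t^2=(1+o_P(1))u^2$. By Lemma~\ref{lem:owner}, the likelihood ratio of the observations against fair signs is $\Lambda=\prod_{t\leq n}(1+y_tG_t)$. Therefore
\[
\log\Lambda=\sum y_t(G_t-y_t)+\big(\tfrac12+o(1)\big)\sum y_t^2=u\Xi'+\big(\tfrac12+o_P(1)\big)u^2,
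\]
where $\Xi'$ is asymptotically standard normal by the martingale central limit theorem.

A level-$\alpha$ audit has $\E[\ind\{\tau\leq n\}/\Lambda]\leq\alpha$. So for every real $c$,
\[
P(\tau\leq n)\leq\alpha e^c+\E(1-e^c/\Lambda)_+ .
\]
If $\alpha\to0$, then $\log\Lambda/L\to a'^2$ in probability, and the choice $c=a'L$ makes the right side tend to zero. If $\alpha$ is fixed, take $c=uz_\alpha-u^2/2$. The right side then tends to $\Phi(u-z_\alpha)<1-\beta$. In both cases, for large $n$ and every audit, $P(\tau>n,V_n\leq V,U_n=n\Delta)>\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Let $\|\cdot\|$ be the Euclidean norm over $1\leq t\leq n$. Constants may depend on $s,R,\alpha,\beta$, and $n$ is large. Since $U_n\leq\sqrt n\|\delta\|$, it suffices to prove the upper bound for $\|\delta\|$ and the lower bound for $U_n$.

\paragraph{Upper bound: the statistic.}
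For an integer $1\leq k=o(n)$, define the filters
\[
\sA=\frac1k\sum_{h=1}^k(\mathrm{Id}-\nabla_h^r),\qquad\sB=\mathrm{Id}-\nabla_{rk}^r .
\]
The filter $\sA$ uses only lags in $[1,rk]$, and $\sB$ only lags in $[rk,r^2k]$. The coefficients of each have $\ell_1$ norm at most $2^r$. The coefficients $(\sA_l)$ of $\sA$ have $\ell_2$ norm at most $2^r/\sqrt k$. Put $n_0=r^2k$ and $\omega=\sqrt n(k/n)^s$. A subscript $*$ restricts a norm or inner product to $n_0<t\leq n$.

The statistic is the total gain from betting $(\sA G)_t$ on $G_t$:
\[
T=\langle\sA G,G\rangle_*=\langle\sA\delta,\delta\rangle_*+\big[\langle\sA\delta,\eps\rangle_*+\langle\sA\eps,\sB\delta\rangle_*\big]+\langle\sA\eps,\delta-\sB\delta\rangle_*+\langle\sA\eps,\eps\rangle_* .
\]
By orthogonality of martingale differences, under every owner,
\begin{equation}\label{eq:noise}
\E\langle\sA\eps,\eps\rangle_*^2\leq\E\|\sA\eps\|_*^2\leq4^rn/k .
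\end{equation}
So rejecting at time $n$ when $T>2^r\sqrt{n/(k\alpha)}$ gives a level-$\alpha$ audit.

\paragraph{Upper bound: power.}
If $\delta\in\mathcal B_n(s,R)$, then $\|\delta-\sA\delta\|_*+\|\delta-\sB\delta\|_*\lesssim\omega$. Also $\|\delta\|\lesssim\|\delta\|_*+\omega$. Indeed, for $t\leq n_0$, the value $\delta_t$ is a fixed linear combination of $(\nabla_{n_0}^r\delta)_{t+rn_0}$ and $\delta_{t+n_0},\dots,\delta_{t+rn_0}$. Hence, for some $c_1>0$,
\[
\langle\sA\delta,\delta\rangle_*\geq c_1\|\delta\|^2-C\omega^2,\qquad|\langle\sA\eps,\delta-\sB\delta\rangle_*|\leq C\omega\|\sA\eps\|_* .
\]
The bracket in $T$ equals $\sum a_t\eps_t$, where
\[
a_t=(\sA\delta)_t\ind\{t>n_0\}+\sum_{l=1}^{rk}\sA_l\,(\sB\delta)_{t+l}\ind\{n_0<t+l\leq n\}.
\]
Every lag of $\sB$ is at least $rk$, so $a_t$ depends only on $\delta_1,\dots,\delta_t$ and is predictable. Moreover $\|a\|\lesssim\|\delta\|$. By \eqref{eq:conc} with a small constant $\gamma$, the bracket is at least $-c_1\|\delta\|^2/2-C$ with probability $1-\beta/2$. Apply Markov's inequality to \eqref{eq:noise} for the remaining terms. Outside an event of probability $\beta$, if $\delta\in\mathcal B_n(s,R)$ and the audit does not reject, then
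\begin{equation}\label{eq:three}
\|\delta\|^2\lesssim\omega^2+\omega\sqrt{n/k}+\sqrt{n/k}.
\end{equation}
For $s>1/2$ take $k=\lceil n^{1-1/(2s)}\rceil$, so that $\omega\asymp1$. For $s\leq1/2$ take $k=\lceil n^{2s/(2s+1)}\rceil$, so that $\omega^2\asymp n/k$. In both cases the right side is $O(n^{1-2\kappa(s)})$, as required.

If $\delta$ is deterministic, all of $\langle\sA\eps,\delta\rangle_*$ can be treated by \eqref{eq:conc}, and the middle term of \eqref{eq:three} disappears. Optimizing over $k\geq1$ then gives the exponents for fixed signals quoted in Section~\ref{sec:smooth}.

\paragraph{Lower bound: construction.}
Fix a smooth function $\phi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and $\int\phi\geq1/2$. Choose $\gamma>0$ with $12\sqrt\gamma\leq(1-\alpha-\beta)/2$. Let
\[
\Delta=c\,n^{-\kappa(s)},\qquad\ell=\lfloor\gamma/\Delta^2\rfloor,
\]
where $c\in(0,1)$ will be chosen small. Implied constants below do not depend on $c$. Since $0<\kappa(s)<1/2$, we have $\ell\to\infty$ and $\ell=o(n)$.

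Divide time into blocks of length $\ell$, and let $j(t)=\lceil t/\ell\rceil$ be the block containing $t$. With private independent fair signs $\zeta_1,\zeta_2,\dots$, put
\[
\phi_t=\phi(t/\ell-j(t)+1),\qquad b_t=\Delta\phi_t\zeta_{j(t)} .
\]
Extend all sequences by zero to $t\leq0$. Let $\sM_k$ be the average over lags $0,\dots,k-1$. Take $k=1$ if $s\leq1/2$, and $k=\lceil n^{1-1/(2s)}\rceil$ otherwise. The owner subtracts a smoothed version of the auditor's posterior mean:
\[
m_t=\E[b_t\mid G_{<t}],\qquad\delta_t=b_t-(\sM_k^rm)_t .
\]
This defines the process recursively, since the joint law of the signs $\zeta_j$ and of $G_{<t}$ determines $m_1,\dots,m_t$. Note that $|\delta_t|\leq2\Delta\leq1/2$.

\paragraph{Lower bound: increments of the posterior mean.}
Let $d_t=\E[\zeta_{j(t)}\mid G_{\leq t}]-\E[\zeta_{j(t)}\mid G_{<t}]$. These are martingale differences for the observed filtration. By Bayes' rule,
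\[
d_t=\frac{G_t\,\Delta\phi_t\operatorname{Var}(\zeta_{j(t)}\mid G_{<t})}{1+G_t\E[\delta_t\mid G_{<t}]},\qquad\text{so}\quad|d_t|\leq2\Delta .
\]
Each $\zeta_j$ is independent of the observations before its block, so $m_t=\Delta\phi_t\sum_{i<t,\,j(i)=j(t)}d_i$. In particular
\begin{equation}\label{eq:msmall}
\E|m_t|\leq2\Delta^2\sqrt\ell\leq2\Delta\sqrt\gamma .
\end{equation}
Put $W_{t,h}=\sum_{t-h\leq i<t}d_i$. We claim that
\[
|m_t-m_{t-h}|\leq C\Delta h/\ell+\Delta|W_{t,h}| .
\]
Within a block this follows because $\phi$ is Lipschitz. If $t$ and $t-h$ lie in different blocks, each is within $h$ of an endpoint of a block, so $\phi_t$ and $\phi_{t-h}$ are $O(h/\ell)$. Using the claim for $h\leq\ell$, and $|m_t|\leq\Delta$ for $h>\ell$, we obtain
\begin{equation}\label{eq:mmean}
\E\|\nabla_hm\|^2\lesssim n\Delta^4h\qquad\text{for all }h .
\end{equation}

We also need a bound that holds for all $h$ at once. Expanding the squares,
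\[
\sum_tW_{t,h}^2\leq4nh\Delta^2+2\sum_{i<i'}c_{ii'}d_id_{i'},
\]
where the $c_{ii'}\in[0,h]$ are deterministic and vanish unless $i'-i<h$. By orthogonality, the last sum has second moment at most $16nh^3\Delta^4$. It thus exceeds $nh\Delta^2$ with probability at most $16h/n$. These probabilities sum to at most $32\ell/n\to0$ over powers of two $h\leq\ell$. For other $h\leq\ell$, use the binary expansion of $h$ and the subadditivity of $h\mapsto\|\nabla_hm\|$. Together with $|m_t|\leq\Delta$, this shows that with probability tending to one,
\begin{equation}\label{eq:mpath}
\|\nabla_hm\|\lesssim\sqrt n\,\Delta\min\{1,\Delta\sqrt h\}\qquad\text{for all }h\geq1 .
\end{equation}

\paragraph{Lower bound: smoothness.}
Assume \eqref{eq:mpath}. Since $\kappa(s)\geq s/(2s+1)$, we have $\Delta^{1+2s}\leq cn^{-s}$. As $\phi$ is smooth,
\[
\|\nabla_h^rb\|\lesssim\sqrt n\,\Delta\min\{1,(h/\ell)^r\}\lesssim\sqrt n\,\Delta(\Delta^2h)^s\leq c\sqrt n(h/n)^s .
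\]
If $s\leq1/2$, then $\sM_k$ is the identity, and \eqref{eq:mpath} gives the same bound for $\|\nabla_h^rm\|$.

If $s>1/2$, use the identity $\nabla_h\sM_k=(h/k)\sM_h\nabla_k$ and the fact that averaging does not increase $\|\cdot\|$. They give
\[
\|\nabla_h^r\sM_k^rm\|\lesssim\min\big\{(h/k)^r\|\nabla_km\|,\ \|\nabla_hm\|\big\}\lesssim\sqrt n\,\Delta^2\sqrt k\,(h/k)^s\leq c^2\sqrt n(h/n)^s .
\]
The last step uses $\Delta^2=c^2n^{-1+1/(4s)}$ and $k^{1/2-s}\leq n^{1-s-1/(4s)}$. For small $c$, it follows in both cases that $P(\delta\in\mathcal B_n(s,R))\to1$.

\paragraph{Lower bound: unfairness without detection.}
For large $n$ we have $\sum|b_t|\geq n\Delta/3$. By \eqref{eq:msmall}, $\E\sum|(\sM_k^rm)_t|\leq2n\Delta\sqrt\gamma$. Markov's inequality gives $P(U_n<n\Delta/6)\leq12\sqrt\gamma$.

Finally, $\E[G_t\mid G_{<t}]=(m-\sM_k^rm)_t$. The sequence $m-\sM_k^rm$ is a convex combination of the sequences $\nabla_hm$ with $0\leq h\leq r(k-1)$. By \eqref{eq:chain} and \eqref{eq:mmean},
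\[
\KL\lesssim n\Delta^4(k-1)\leq c^4 .
\]
Pinsker's inequality gives $P(\tau\leq n)\leq\alpha+Cc^2$ for every level-$\alpha$ audit. Therefore
\[
P\big(\tau>n,\ \delta\in\mathcal B_n(s,R),\ U_n\geq n\Delta/6\big)\geq1-\alpha-Cc^2-12\sqrt\gamma-o(1).
\]
This exceeds $\beta$ for small $c$ and large $n$. Hence $U^*(\mathcal B_n(s,R);\alpha,\beta)\geq cn^{1-\kappa(s)}/6$. \qed

\end{document}
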